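# Ranking Without Magnitudes: Minimax Regret for Every Class of Treatment Effect Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that rank individuals by treatment effect rest on the premise that an ordering is easier to learn than the effects themselves. We prove this premise in the model that motivates it, where the conditional average treatment effect (CATE) is an unknown monotone function of a ranking from a given class. For every nontrivial class of rankings, we determine the minimax regret in mean policy value up to one logarithmic factor, and in AUTOC up to a polylogarithmic factor. The answer is an explicit entropy formula that measures the class on subsets of the rank scale. It implies that, whenever the CATE can be estimated with root mean squared error $n^{-\alpha}$, individuals can be ranked with regret $n^{-\min\{2\alpha,1/2\}}$, up to logarithms. Since $\alpha\le 1/3$ in every such model, ranking is polynomially easier. No margin, smoothness or convexity condition is needed. A doubly robust two-stage learner attains the rate from observational data, with an additional product of nuisance errors that we show to be unavoidable. The learner uses the covariate distribution and is not computationally efficient.

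## 1 Introduction

When a treatment cannot be given to everyone, a decision-maker needs a priority list.

**Examples.** *A clinic fills the places in a prevention program from the top of a list. A retailer sends offers until its budget runs out. An employment agency assigns training as courses open. The number of places is often unknown when the list is drawn up, so the list is judged by its value averaged over budgets.*

Arno et al. (2026) argue that estimating the CATE asks more of the data than such a list requires. Their Rank-Learner minimizes a Neyman-orthogonal pairwise loss, and their simulations generate the CATE as an increasing nonlinear function of a latent score. Their theorems establish orthogonality and identify the population minimizers, which are affine functions of the CATE. They leave the underlying question open: *is ranking statistically easier than estimation, and by how much?*

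Existing theory gives reason for doubt. Over smoothness classes, decisions converge no faster than estimates (Yang, 1999), unless a margin condition excludes near ties. However, a smoothness class restricts magnitudes, and it contains small effects with arbitrarily complicated orderings. We study models that restrict *only the ordering*. The effects may have jumps, near ties and flat stretches.

Our **contributions** are as follows. **(1)** We characterize the minimax regret for every class of orderings (Theorem 5.1). **(2)** We show that ranking with an unknown link has the difficulty of estimation with a known link, and we deduce a polynomial separation between ranking and estimation (Theorems 5.2 and 5.3). **(3)** We construct a doubly robust learner that attains the rate.

## 2 Related work

**Ranking of treatment effects.** Fernández-Loría and Provost (2022) stress the difference between causal decisions and causal estimates. Kamran et al. (2024), Vanderschueren et al. (2024) and Arno et al. (2026) develop direct ranking methods. Our criteria are rank-weighted average treatment effects (Yadlowsky et al., 2025).

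**Statistical theory of ranking.** Rank estimators recover a finite-dimensional index without its link (Han, 1987; Cavanagh and Sherman, 1998; Ma and Cai, 2026), and Fan et al. (2017) give a doubly robust version. Clémençon et al. (2008) obtain root-$n$ regret for VC classes, and faster rates under noise conditions. Root-$n$ ranking for small classes is therefore known. Pilliat et al. (2023) show that a permutation can be easier to learn than the isotonic matrix it orders.

Regret that is quadratic in the estimation error is known under conditions on the distribution of effects (Clémençon and Robbiano, 2011). Recently, Casacuberta and Hardt (2026) used such a condition to separate allocation from estimation for finitely many groups. We assume no condition of this kind.

**Minimax estimation.** Metric entropy governs estimation over general classes (Birgé, 1983; Yang and Barron, 1999). Kennedy et al. (2024) and Liu and Neykov (2026) give minimax CATE rates under smoothness. We treat the first stage as a black box, as do Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

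**Research gap.** To our knowledge, no earlier result determines the minimax regret for a general class of orderings, or separates ranking from estimation across all such classes. Ordinary metric entropy cannot do the former: two classes with entropy of the same order can have different regret exponents (Section 7).

## 3 Problem setup

**Data.** We observe $n$ independent copies of $(X,T,Y)$, with treatment $T\in\{0,1\}$ and outcome $Y\in[0,1]$. The law $\nu$ of $X$ is known. Norms and inner products are in $L_2(\nu)$ unless marked otherwise. A prime denotes evaluation at an independent copy $X'$. The letters $c$ and $C$ denote positive universal constants.

**Identification.** Under consistency, positivity and unconfoundedness, the CATE is $\tau=\mu_1-\mu_0$, where $\mu_t(x)=\mathbb E[Y\mid X=x,T=t]$. The propensity score is $e(x)$.

**Objective.** A *ranking* is a function $U$ such that $U(X)$ is uniform on $[0,1]$. Larger values mean higher priority. Any continuously distributed score defines a ranking through its percentiles. A learner's output may also use an independent lottery for each individual, as in random tie-breaking.

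Let $\omega$ be a weight function, and put $w(u)=\int_0^u\omega$ and $\Lambda=w(1)$. If $U$ orders $\tau$ correctly, the regret of a ranking $V$ is

$$\operatorname{Reg}(V)=\int_0^1\omega(u)\,\mathbb E\big[\tau\,(\mathbf 1\{U>u\}-\mathbf 1\{V>u\})\big]\,du=\mathbb E\big[\tau\,(w(U)-w(V))\big].$$

**Assumption 3.1 (Weights).** The function $\omega:[0,1]\to[1,\infty)$ is nondecreasing, and $1/\omega$ is 1-Lipschitz.

This covers both standard criteria:

- The *mean policy value* over all budgets, or equivalently the Qini area, has $\omega\equiv1$ and $\Lambda=1$.
- The regret in the area under the targeting operator curve (*AUTOC*) is within $2/n$ of the regret for $\omega(u)=1/\max\{1-u,1/n\}$. Here $\Lambda=1+\log n$.

**Assumption 3.2 (Ordinal model).** A nonempty class $\Pi$ of rankings is given. The CATE is $\tau=h(w(U))$ for some $U\in\Pi$ and some nondecreasing *link* $h:[0,\Lambda]\to[-1,1]$.

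Since $w$ is an increasing bijection, this model does not depend on $\omega$.

**Assumption 3.3 (First stage).** The learner receives fixed functions $\hat\mu_0,\hat\mu_1$ with values in $[0,1]$ and $\hat e$ with values in $[\zeta,1-\zeta]$, where $0<\zeta\le1/2$. They satisfy

$$\|\hat e-e\|\,\big(\|\hat\mu_0-\mu_0\|+\|\hat\mu_1-\mu_1\|\big)\le\beta .$$

Let $\mathcal R_{n,\beta}$ be the minimax expected regret, with the worst case taken over all distributions and first stages satisfying these assumptions. Randomized experiments have $\beta=0$.

For comparison, let $\mathcal E_n$ be the minimax value of $\mathbb E\|\hat\tau-\tau\|^2$ under Assumption 3.2 in an experiment with $e\equiv1/2$. Let $\mathcal E_n(h)$ be the same quantity when the link $h$ is known.

## 4 Measuring a class of orderings

**Windows.** A *window* $O\subseteq[0,\Lambda]$ is a finite union of closed intervals, and $|O|$ is its total length. Define

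$$\lambda_O(z)=|O\cap[0,z]|,\qquad d_O(U,V)=\big\|\lambda_O(w(U))-\lambda_O(w(V))\big\|.$$

This distance counts only the part of each individual's displacement that lies in $O$. For $\omega\equiv1$ and $O=[0,1]$, it is Spearman's distance. Let $H_O(r)\in[0,\infty]$ be the logarithm of the largest number of rankings in $\Pi$ whose pairwise $d_O$-distances exceed $r$.

**Window complexity.** Our rate is

$$\boxed{\;\Gamma_n=\sup_{|O|>0,\ r>0}\ \min\left\{r\sqrt{\frac{H_O(r)}{n}},\ \frac{r^2}{|O|}\right\}\;}$$

**Intuition.** Consider a link with slope $\sigma$ on $O$ and slope zero elsewhere. Rankings at distance $r$ cannot be told apart while $n\sigma^2r^2\lesssim H_O(r)$, and confusing them costs at least of order $\sigma r^2$. This gives the first term. Bounded effects force $\sigma\lesssim1/|O|$, which gives the second.

## 5 Minimax ranking of treatment effects

**Motivation.** A general link is steep at many places and on many scales, none of them known. Our main result says that it is never much harder than the worst single window.

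**Theorem 5.1 (Minimax regret).** *Let $D=\sup_{U,V\in\Pi}\|w(U)-w(V)\|$. For every class $\Pi$, every $n\ge2$ and every $\beta\in[0,1]$,*

$$c\Big(\Gamma_n+\frac{D^2\beta}{\Lambda}\Big)\ \le\ \mathcal R_{n,\beta}\ \le\ \frac C\zeta\Big(\Lambda^2\,(\Gamma_n+n^{-2/3})\log n+\Lambda\beta\Big).$$

*Proof.* See Appendices A and B.

The full window gives $\Gamma_n\ge\min\{D\sqrt{(\log2)/n},\,D^2/\Lambda\}$. Hence the term $n^{-2/3}$ is negligible for any fixed class containing two distinct rankings. For mean policy value, the minimax regret is then of order $\Gamma_n+\beta$, up to a factor $\log n$ on the first term.

**What ranking saves.** The same quantity describes an estimation problem in which the magnitudes are given for free.

**Theorem 5.2 (Equivalence with a known link).** *With the supremum taken over nonconstant Lipschitz links,*

$$c\,\Gamma_n\ \le\ \sup_h\frac{\mathcal E_n(h)}{\operatorname{Lip}(h)}\ \le\ 2\,\mathcal R_{n,0}.$$

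*Proof.* See Appendix A.

Theorem 5.1 closes this chain of inequalities up to logarithms. The cost of learning the link is thus absent from the ranking rate, and the cost of learning the ordering enters through a *squared* error.

**Why ranking is easier than estimation.** Sorting by an estimate $\hat\tau$ guarantees regret at most $\Lambda\|\hat\tau-\tau\|$. The natural benchmark for regret is therefore the root mean squared error, which has the same units.

**Theorem 5.3 (Separation).** *For every class $\Pi$,*

$$\mathcal E_n\ge c\,n^{-2/3}\qquad\text{and}\qquad\Gamma_n\le C\Lambda\max_{0\le m\le n}\sqrt{\frac{m+1}{n}}\;\mathcal E_m .$$

*In particular, suppose that $\sqrt{\mathcal E_n}=O(n^{-\alpha})$ for some $\alpha>0$. Then $\alpha\le1/3$, and the minimax regret in mean policy value is*

$$O\big(n^{-\min\{2\alpha,\,1/2\}}\log n+\beta\big).$$

*For AUTOC, it is $O(n^{-\min\{2\alpha,1/2\}}\log^4n+\beta\log n)$.*

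*Proof.* See Appendix C.

The ranking exponent is therefore at least $3/2$ times the estimation exponent, and at least twice it when $\alpha\le1/4$.

Finally, the logarithm in Theorem 5.1 cannot be removed.

**Proposition 5.4 (Sharpness).** *Let $\omega\equiv1$ and let $\nu$ be uniform on $[0,1]$. For every large $n$, there is a class $\Pi$ with $\mathcal R_{n,0}\ge c\,(\Gamma_n+n^{-2/3})\log n$.*

*Proof.* See Appendix C.

## 6 Window-Learner: A two-stage learner attaining the rate

Where the link is steep, we need fine approximations to $\Pi$. There are many of these, and they can differ widely in places where the link is flat. Comparing them directly would be too noisy. We therefore let each finer approximation overrule the previous one only on pairs that it places in the same component of a small window.

**① Pseudo-outcomes.** From the first stage, form the usual doubly robust score (e.g., Kennedy, 2023),

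$$\phi=\hat\mu_1-\hat\mu_0+\frac{T(Y-\hat\mu_1)}{\hat e}-\frac{(1-T)(Y-\hat\mu_0)}{1-\hat e}.$$

**② Candidates.** This step uses no data. Put $\varepsilon=2\Lambda(\Gamma_n+n^{-2/3})$. If $\varepsilon>1/4$, output any ranking. Otherwise, let $k$ be the least integer with $4^{-k}\le\varepsilon$, and set $r_j=2^{-j}\sqrt\varepsilon$.

Divide $[0,\Lambda]$ into $\lceil\Lambda/\sqrt\varepsilon\rceil$ closed cells of equal length $\ell\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$. For an interval $I$, let $I^+$ be the concentric interval of three times its length, intersected with $[0,\Lambda]$.

*Windows.* A sequence $O_{-k},\dots,O_k$ is *admissible* if $O_j=[0,\Lambda]$ for $j\le0$ and, for $j\ge1$, the set $O_j$ is a possibly empty union of cells such that

$$|O_j|\le4^{-j},\qquad I^+\subseteq O_{j-1}\ \text{ for every interval }I\subseteq O_j. \tag{1}$$

*Codes.* For each $j$ and each possible $O_j$, fix a maximal $r_j$-separated subset of $(\Pi,d_{O_j})$. It is an $r_j$-net. A *code of depth $j$* lists admissible windows $O_i$ and net points $Q_i$ for $-k\le i\le j$. A ranking $V\in\Pi$ is *compatible* with the code if $d_{O_i}(V,Q_i)\le r_i$ for all these $i$. Discard codes with no compatible ranking, and fix one compatible representative for each remaining code.

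*Splicing.* Given a code of depth $k$, let $V_j$ be the representative of its depth-$j$ prefix, and put $z_j=w(V_j)$. For any ranking $V$, write

$$K_V(x,x')=\mathbf 1\{V(x)>V(x')\}+\tfrac12\mathbf 1\{V(x)=V(x')\}.$$

For $j\ge1$, let $G_j=\{x:|z_i(x)-z_0(x)|\le1\text{ for }1\le i\le j\}$. A pair $(x,x')$ is *$j$-active* if both points lie in $G_j$ and the interval between $z_j(x)$ and $z_j(x')$ lies in $O_j$. All pairs are $0$-active. Define

$$K_0=K_{V_0},\qquad K_j=\begin{cases}K_{V_j}&\text{on $j$-active pairs},\\ K_{j-1}&\text{on all other pairs.}\end{cases}$$

Let $b_j(x)=\mathbb E\,K_j(x,X')$ be the fraction of comparisons that $x$ wins. The candidate attached to the code is $b_k$.

**③ Selection and inference.** Choose the candidate $\hat b$ that maximizes

$$\frac1n\sum_{i=1}^n(\phi_i+1)\,w\big(b(X_i)\big).$$

Output a ranking $\hat V$ whose lottery satisfies $\mathbb E[\hat V\mid X]=\hat b(X)$. Lemma B.1 shows that one exists.

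Counting wins is a classical way to turn comparisons into rankings (Landau, 1953; Balcan et al., 2008), and our noise bound uses chaining (Dudley, 1967). The new ingredient is the splicing, which makes the links of the chain short.

## 7 Examples

In this section $\omega\equiv1$, and implied constants may depend on the class. Both propositions are proved in Appendix D.

**Proposition 7.1 (Smooth latent scores).** *Let $\nu$ be uniform on $[0,1]^d$, with $d\ge2$. Let $\Pi$ consist of the rankings of the scores $x_1+f(x)$, where $f$ is in the unit Hölder ball of order $\gamma\ge1$ and is $\frac12$-Lipschitz in $x_1$. Then*

$$\Gamma_n\asymp n^{-1/2}+n^{-2\gamma/(2\gamma+d)}.$$

Ranking thus has the root-$n$ rate, up to a logarithm, as soon as $\gamma\ge d/2$. In contrast, the root mean squared error is at least of order $n^{-1/3}+n^{-\gamma/(2\gamma+d)}$, by Theorem 5.3 and the standard Hölder lower bound.

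**Proposition 7.2 (Windows are necessary).** *Suppose that $H_{[0,1]}(r)\asymp r^{-p}$ as $r\to0$. If $p\le2$, then $\Gamma_n\asymp n^{-1/2}$. If $p>2$, then*

$$n^{-2/(2+p)}\lesssim\Gamma_n\lesssim n^{-4/(2+3p)},$$

*and each of the two rates is attained by some such class.*

## 8 Conclusion

When only the ordering of treatment effects is modeled, ranking is polynomially easier than estimation, and the window complexity gives its rate. The result concerns statistical difficulty: our learner searches a large finite set, knows $\nu$, and assumes that $\Pi$ contains a correct ranking. The averaging over budgets is essential to our proof, and we make no claim about a single fixed budget. It remains open when pairwise losses trained by gradient descent attain these rates.

## Impact statement

This work is theoretical. Its guarantees concern average benefit under unconfoundedness. They do not ensure that any particular individual is ranked correctly or fairly.

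## References

- Arno, H., Frauen, D., Javurek, E., Demeester, T., and Feuerriegel, S. (2026). Rank-Learner: Orthogonal ranking of treatment effects. *ICML*. arXiv:2602.03517.
- Balakrishnan, S., Kennedy, E., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Balcan, M.-F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J., and Sorkin, G. (2008). Robust reductions from ranking to classification. *Machine Learning* 72.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Casacuberta, S. and Hardt, M. (2026). Good allocations from bad estimates. arXiv:2601.05597.
- Cavanagh, C. and Sherman, R. (1998). Rank estimators for monotonic index models. *J. Econometrics* 84.
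- Clémençon, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
- Clémençon, S. and Robbiano, S. (2011). Minimax learning rates for bipartite ranking and plug-in rules. *ICML*.
- Dudley, R. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.
- Fan, C., Lu, W., Song, R., and Zhou, Y. (2017). Concordance-assisted learning for estimating optimal individualized treatment regimes. *JRSS B* 79.
- Fernández-Loría, C. and Provost, F. (2022). Causal decision making and causal effect estimation are not the same… and why it matters. *INFORMS J. Data Science* 1.
- Han, A. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35.
- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
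- Kamran, F., Makar, M., and Wiens, J. (2024). Learning to rank for optimal treatment allocation under resource constraints. *AISTATS*.
- Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Statist.* 17.
- Kennedy, E., Balakrishnan, S., Robins, J., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.
- Landau, H. (1953). On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.* 15.
- Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Ma, W. and Cai, T. (2026). Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.
- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- Pilliat, E., Carpentier, A., and Verzelen, N. (2023). Optimal permutation estimation in crowdsourcing problems. *Ann. Statist.* 51.
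- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vanderschueren, T., Verbeke, W., Moraes, F., and Proença, H. (2024). Metalearners for ranking treatment effects. arXiv:2405.02183.
- Yadlowsky, S., Fleming, S., Shah, N., Brunskill, E., and Wager, S. (2025). Evaluating treatment prioritization rules via rank-weighted average treatment effects. *JASA* 120.
- Yang, Y. (1999). Minimax nonparametric classification I: Rates of convergence. *IEEE Trans. Inform. Theory* 45.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

## Appendix A. Proof of the lower bounds

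### A.1 Regret dominates squared error

Define $B_h(y,z)=\int_z^y(h(t)-h(z))\,dt\ge0$. Since $w(U)$ and $w(V)$ have the same law, an antiderivative of $h$ has the same mean under both. Hence

$$\operatorname{Reg}(V)=\mathbb E\,B_h\big(w(V),w(U)\big). \tag{2}$$

Suppose that $h$ is $\sigma$-Lipschitz. For $t$ between $z$ and $y$, we have $|h(t)-h(z)|\ge|h(y)-h(z)|-\sigma|y-t|$. Integrating gives $B_h(y,z)\ge(h(y)-h(z))^2/(2\sigma)$. By Jensen's inequality, $\hat\tau=\mathbb E[h(w(V))\mid X]$ then satisfies

$$\|\hat\tau-\tau\|^2\le2\sigma\operatorname{Reg}(V). \tag{3}$$

Run any learner with $\hat e=\hat\mu_0=\hat\mu_1=1/2$ in the experiment with $e\equiv1/2$, and apply (3). This proves the second inequality of Theorem 5.2.

### A.2 The statistical term

For $|\tau|\le1/2$, let $P_\tau$ be the experiment with $e\equiv1/2$, binary outcomes and $\mu_t=(1+(2t-1)\tau)/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives

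$$\mathrm{KL}(P_\tau^n,P_{\tilde\tau}^n)\le\tfrac43\,n\|\tau-\tilde\tau\|^2. \tag{4}$$

We use Birgé's inequality (Massart, 2007, Corollary 2.18): if $M\ge2$ laws have pairwise divergences at most $\frac12\log M$, then every test errs with probability at least $1/7$ under one of them.

Assume $\Gamma_n>0$. It is finite because $H_O(r)=0$ for $r\ge|O|$. Choose $O$ and $r$ for which both terms in its definition are at least $\Gamma_n/2$. Then $(4r)^2/|O|>\Gamma_n$, so the first term at radius $4r$ is at most $\Gamma_n$. Therefore

$$H_O(r)\ge\frac{n\Gamma_n^2}{4r^2},\qquad H_O(4r)\le\frac{n\Gamma_n^2}{16r^2}.$$

A maximal $4r$-separated set covers $\Pi$ by balls of radius $4r$. One of these balls contains $M\ge\exp(n\Gamma_n^2/(8r^2))$ rankings with pairwise distances in $(r,8r]$. In particular, $M\ge2$.

Take the link $h=\sigma\lambda_O$ with $\sigma=\Gamma_n/(40r^2)$. Its values lie in $[0,1/20]$. By (4), the pairwise divergences are at most $\frac{256}{3}n\sigma^2r^2\le\frac12\log M$. The corresponding CATEs are more than $\sigma r$ apart, so

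$$\mathcal E_n(h)\ge\sigma^2r^2/28. \tag{5}$$

Dividing by $\sigma$ completes the proof of Theorem 5.2. It also gives $\mathcal R_{n,\beta}\ge\mathcal R_{n,0}\ge c\,\Gamma_n$.

### A.3 The nuisance term

We use the random-sign construction of Robins et al. (2009). Fix $\beta>0$ and $U_0,U_1\in\Pi$. Put $\sigma=\beta/(3\Lambda)$ and $\tau_i=\sigma w(U_i)$. Partition the covariate space into $N$ cells of equal mass, and let $s$ be an independent random sign on each cell. For $\tau\in\{\tau_0,\tau_1\}$, take binary outcomes with

$$e=\tfrac12+\tfrac s4,\qquad\mu_t=\tfrac12\big(1+(2t-1)\tau-2s\tau\big),\qquad\hat e=\hat\mu_t=\tfrac12.$$

The CATE is $\tau$, and Assumption 3.3 holds. Given $X$ and $s$, the probability that $(2T-1,2Y-1)=(t,y)$ is

$$\tfrac14(1+ts/2)\big(1+y\tau(t-2s)\big).$$

Its average over $s$ is $1/4$. The two mixture laws of the sample therefore agree on the event that no two observations share a cell. This event has probability at least $1-n^2/N$.

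By (3), the two regrets of any ranking sum to at least $\sigma\|w(U_0)-w(U_1)\|^2/4$. Letting $N\to\infty$ and taking the supremum over $U_0,U_1$ gives $\mathcal R_{n,\beta}\ge D^2\beta/(24\Lambda)$. Together with A.2, this proves the lower bound of Theorem 5.1. ∎

## Appendix B. Proof of the upper bound

**Strategy.** We show that successive splices are close (B.2) and that some candidate is nearly optimal (B.3). Chaining then controls the selection error (B.4). Regret never exceeds $\Lambda$, so we may assume $\varepsilon\le1/4$. Note that $1\le k\le C\log n$.

### B.1 Preliminaries

Put $\Omega=\omega\circ w^{-1}$. By Assumption 3.1, $\Omega\ge1$ is nondecreasing and $\log\Omega$ is 1-Lipschitz. Thus the values of $\Omega$ at points a bounded distance apart agree up to a constant factor.

For any ranking $V$, the variable $w(V(X))$ has density $1/\Omega$ on $[0,\Lambda]$. *Weighting by $\Omega$ therefore turns its law into Lebesgue measure.*

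If $V$ is compatible with the depth-$j$ prefix of a code, the triangle inequality gives

$$d_{O_i}(V,V_j)\le2r_i\qquad\text{for all }i\le j. \tag{6}$$

**Lemma B.1 (From comparisons to rankings).** *For every candidate $b$, there is a randomized ranking $V$ with $\mathbb E[V\mid X]=b(X)$. It satisfies*

$$\operatorname{Reg}(V)\le\langle\tau+1,\;w(U)-w(b)\rangle.$$

*Proof.* We have $K_k(x,x')+K_k(x',x)=1$. Hence $\mathbb Eb=1/2$, and $\int_Ab\,d\nu\ge\nu(A)^2/2$ for every measurable set $A$. For $t\in[0,1]$, taking $A=\{b<t\}$ gives

$$\mathbb E(t-b)_+\le t\nu(A)-\nu(A)^2/2\le t^2/2.$$

So $b(X)$ is below the uniform law in the convex order. Strassen's (1965) theorem states that two laws in convex order admit a martingale coupling, which supplies $V$.

Since $\mathbb Ew(V)=\mathbb Ew(U)$, the regret equals $\mathbb E[(\tau+1)(w(U)-w(V))]$. The bound follows from Jensen's inequality, because $w$ is convex and $\tau+1\ge0$. ∎

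**Lemma B.2 (Stability).** *Let $I=[s,t]\subseteq[0,\Lambda]$ satisfy $I^+\subseteq O$. Let $\tilde s,\tilde t\in[0,\Lambda]$, and suppose that both $|\lambda_O(\tilde s)-\lambda_O(s)|$ and $|\lambda_O(\tilde t)-\lambda_O(t)|$ are less than $|I|/2$. Then $\tilde s<\tilde t$ and $[\tilde s,\tilde t]\subseteq O$.*

*Proof.* The function $\lambda_O$ is nondecreasing and has slope one on $I^+$. Hence $|\tilde s-s|<|I|/2$ and $|\tilde t-t|<|I|/2$. ∎

**Lemma B.3 (Close pairs).** *Let $y=w(V)$ for a ranking $V$, and let $\delta\ge0$ be a function. Then*

$$\mathbb E\Big[\Omega(y')\,|y-y'|\,\mathbf 1\big\{|y-y'|\le\min\{5,\,2(\delta\vee\delta')\}\big\}\Big]\le C\|\delta\|^2.$$

*By symmetry, the same holds with $\Omega(y)$ in place of $\Omega(y')$.*

*Proof.* On $\{\delta\ge\delta'\}$, integrate over $X'$ first. The result is at most $\int_{|t|\le2\delta}|t|\,dt=4\delta^2$. On the complement, use $\Omega(y')\le C\,\Omega(y)$ and integrate over $X$ first. ∎

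### B.2 Successive splices are close

Fix any code of depth $k$. Put $a_j=z_j$ for $-k\le j\le0$ and $a_j=w(b_j)$ for $j\ge0$. These definitions agree at $j=0$ because $b_0=V_0$. Each $a_j$ depends only on the depth-$j$ prefix.

For $j\ge1$, let $\mathcal C_j=\{K_j\ne K_{j-1}\}$ be the symmetric set of changed pairs, and define

$$g_j(x)=\mathbb E\big[\Omega(z_j(X'))\,\mathbf 1\{(x,X')\in\mathcal C_j\}\big].$$

**Lemma B.4.** *For $j\ge1$, we have $|a_j-a_{j-1}|\le Cg_j$, $\;g_j\le4^{-j}$ and $\|g_j\|\le Cr_j$.*

*Proof.* A pair that is active at some level $j\ge1$ has $|z_0-z_0'|\le3$. Hence

$$K_j=K_{V_0}\quad\text{on }\{|z_0-z_0'|>3\}, \tag{7}$$

and so $|a_j-z_0|\le3$ for all $j\ge0$. It follows that

$$|a_j(x)-a_{j-1}(x)|\le C\,\Omega(z_0(x))\,\nu\{x':(x,x')\in\mathcal C_j\}.$$

On $\mathcal C_j$ we have $|z_j'-z_0|\le2$, which gives the first claim. On $\mathcal C_j$ we also have $z_j'\in O_j$, so $g_j\le|O_j|\le4^{-j}$.

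For the third claim, let $\delta=|\lambda_{O_{j-1}}(z_j)-\lambda_{O_{j-1}}(z_{j-1})|$. By (6), $\|\delta\|\le2r_{j-1}$. Consider a $j$-active pair with $|z_j-z_j'|>2(\delta\vee\delta')$. By (1) and Lemma B.2, it is also $(j-1)$-active, and $V_{j-1}$ orders it in the same way as $V_j$. Such a pair is not changed. Therefore

$$|z_j-z_j'|\le\min\{1,\,2(\delta\vee\delta')\}\qquad\text{on }\mathcal C_j.$$

A measure on the line with mass $g$ and density at most one has first absolute moment at least $g^2/4$. Applying this for each $x$, and then using Lemma B.3, gives

$$\|g_j\|^2\le4\,\mathbb E\big[\Omega(z_j')\,|z_j-z_j'|\,\mathbf 1_{\mathcal C_j}\big]\le C\|\delta\|^2\le Cr_j^2.\qquad∎$$

### B.3 A nearly optimal candidate

Fix the truth $\tau=h(z)$, where $z=w(U)$. Call an interval $[s,t]$ *$j$-steep* if $t-s\ge\ell$ and $h(t)-h(s)>144\cdot4^j(t-s)$.

**Lemma B.5.** *There is an admissible sequence of windows such that $I^+\subseteq O_j$ for every $j$-steep interval $I$ and every $1\le j\le k$.*

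*Proof.* We use the covering argument behind the Hardy–Littlewood maximal inequality. Let $W_j$ be the union of the cells that meet a $j$-steep interval. Choose one such interval for each of these cells, and pass to a minimal subfamily with the same union. In left-to-right order, its odd members are pairwise disjoint, and so are its even members.

Since $h$ rises by at most $2$, the subfamily has total length at most $4/(144\cdot4^j)$. The cells meeting an interval $I$ with $|I|\ge\ell$ have total length at most $3|I|$. Thus $|W_j|\le4^{-j}/12$.

Set $O_{k+1}=\emptyset$. For $j=k,\dots,1$, let $O_j$ be the union of $I^+$ over the components $I$ of $O_{j+1}\cup W_j$. This is a union of cells with the required inclusions. By induction, $|O_j|\le3(4^{-j-1}+4^{-j}/12)=4^{-j}$. ∎

Use these windows, and choose net points $Q_j$ with $d_{O_j}(U,Q_j)\le r_j$. The true ranking $U$ is compatible with the resulting code.

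**Lemma B.6.** *For this code, $\langle\tau+1,\,z-a_k\rangle\le C\Lambda k\varepsilon$.*

*Proof.* **Reduction to pairs.** Let $G=G_k\cap\{|z-z_0|\le1\}$. Chebyshev's inequality and (6) with $i=0$ give $\nu(G^c)\le4(k+1)\varepsilon$.

Put $\psi=(\tau+1)\Omega(z)$. This is a nonnegative, nondecreasing function of $z$, and $\mathbb E\psi\le2\Lambda$. Convexity of $w$ gives

$$(\tau+1)(z-a_k)\le\psi\,(U-b_k)=\psi\;\mathbb E[K_U-K_k\mid X].$$

We use this inequality on $G$. The points $X\notin G$ contribute at most $2\Lambda\nu(G^c)$ to the left side. The pairs with $X'\notin G$ contribute at most the same amount to the right side. Since $K_U-K_k$ is antisymmetric,

$$\langle\tau+1,z-a_k\rangle\le4\Lambda\nu(G^c)+\mathbb E[(\psi-\psi')\mathbf 1_{\mathcal M}],$$

where $\mathcal M=\{X,X'\in G,\ z>z',\ K_k<1\}$ is the set of misordered pairs.

Write $\Delta=z-z'$. By (7), we have $\Delta\le5$ on $\mathcal M$. Since $\log\Omega$ is 1-Lipschitz,

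$$\psi-\psi'\le\Omega(z)\,(\tau-\tau'+2\Delta).$$

**Short pairs.** For $t>0$, we have $\int_0^{\Lambda-t}(h(s+t)-h(s))\,ds\le2t$. The density of $z'$ is at most one. Hence the pairs with $\Delta<\ell$ contribute at most $\int_0^\ell4t\,dt\le2\varepsilon$.

**Other pairs.** Assign a pair with $\Delta\ge\ell$ to the largest level $i\in\{1,\dots,k\}$ at which $[z',z]$ is steep, or to level $i=0$ if there is none. No interval is $(k+1)$-steep, because $2/\ell\le4^{k+1}$. Thus

$$\psi-\psi'\le C\,4^i\,\Omega(z)\Delta\qquad\text{and}\qquad[z',z]^+\subseteq O_i.$$

For $j\ge i$, put $\delta_{ij}=|\lambda_{O_i}(z_j)-\lambda_{O_i}(z)|$. By (6), $\|\delta_{ij}\|\le2r_i$. A level-$i$ pair in $\mathcal M$ falls into one of two cases.

*Case 1: $K_i<1$.* Then $\Delta\le2(\delta_{ii}\vee\delta_{ii}')$. Otherwise, Lemma B.2 would make the pair $i$-active and correctly ordered by $V_i$. By Lemma B.3, these pairs contribute at most $C4^ir_i^2=C\varepsilon$.

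*Case 2: $K_{j-1}=1>K_j$ for some $j>i$.* Then the pair lies in $\mathcal C_j$, and $z_j\le z_j'$. Lemma B.2 forces $\Delta\le2(\delta_{ij}+\delta_{ij}')$. On such a pair, $\Omega(z)$ is at most a constant times each of $\Omega(z_j)$ and $\Omega(z_j')$. By the symmetry of $\mathcal C_j$ and Lemma B.4, these pairs contribute at most

$$C4^i\langle\delta_{ij},g_j\rangle\le C4^ir_ir_j=C\varepsilon\,2^{i-j}.$$

Summing over $j>i$ and then over $0\le i\le k$ gives $Ck\varepsilon$. ∎

### B.4 Selection error

**Counting codes.** Every nonempty $O_j$ satisfies $r_j^2/|O_j|\ge\varepsilon/\Lambda>\Gamma_n$. The definition of $\Gamma_n$ then gives

$$H_{O_j}(r_j)\le n\Gamma_n^2/r_j^2\le n\varepsilon4^j.$$

There are at most $2\Lambda/\sqrt\varepsilon\le n\varepsilon$ cells, so each window with $j\ge1$ has at most $2^{n\varepsilon}$ choices. The number $N_j$ of codes of depth $j$ therefore satisfies

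$$\log N_j\le\tfrac43\,n\varepsilon4^j+\max\{j,0\}\,n\varepsilon\le2n\varepsilon4^j. \tag{8}$$

**Chaining.** Let $\xi(a)=(\mathbb P_n-\mathbb P)[(\phi+1)a(X)]$, where $\mathbb P_n$ is the sample mean. Note that $|\phi+1|\le2/\zeta$. Bernstein's maximal inequality (Boucheron et al., 2013, Theorem 2.10 and Corollary 2.6) shows that, for $N$ functions with $\|a\|\le\rho$ and $|a|\le m$,

$$\mathbb E\max_a\xi(a)\le\frac C\zeta\left(\rho\sqrt{\frac{\log N}{n}}+m\,\frac{\log N}{n}\right).$$

Apply this to the increments $a_j-a_{j-1}$, with $a_{-k-1}=0$. By (6) and Lemma B.4, they obey the following bounds.

| Level | $\rho$ | $m$ |
|---|---|---|
| $j=-k$ | $\Lambda$ | $\Lambda$ |
| $-k<j\le0$ | $4r_j$ | $\Lambda$ |
| $1\le j\le k$ | $Cr_j$ | $C4^{-j}$ |

By (8) and $4^{-k}\le\varepsilon$, each level contributes at most $C\Lambda\varepsilon/\zeta$. Hence $\mathbb E\max\xi(a_k)\le C\Lambda k\varepsilon/\zeta$, where the maximum is over all codes of depth $k$.

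**Bias.** The conditional bias of the score is

$$\mathbb E[\phi\mid X]-\tau=(e-\hat e)\left(\frac{\mu_1-\hat\mu_1}{\hat e}+\frac{\mu_0-\hat\mu_0}{1-\hat e}\right).$$

By the Cauchy–Schwarz inequality, its $L_1(\nu)$-norm is at most $\beta/\zeta$.

**Conclusion.** Let $a^*$ be the function $a_k$ from Lemma B.6, and let $\hat a=w(\hat b)$. Both take values in $[0,\Lambda]$. Since $\hat a$ maximizes the empirical criterion,

$$\langle\tau+1,\,a^*-\hat a\rangle\le\xi(\hat a)-\xi(a^*)+\Lambda\beta/\zeta.$$

The function $a^*$ does not depend on the sample, so $\mathbb E\,\xi(a^*)=0$. Lemmas B.1 and B.6 now give

$$\mathbb E\operatorname{Reg}(\hat V)\le\frac C\zeta\,(\Lambda k\varepsilon+\Lambda\beta).$$

Substituting $\varepsilon$ and $k\le C\log n$ proves the upper bound of Theorem 5.1. ∎

## Appendix C. Separation and sharpness

We use Assouad's lemma in the following form (cf. Tsybakov, 2009, Section 2.7). Suppose that the hypotheses are indexed by bit strings, and that neighbors have divergence at most $1/2$. Suppose also that the loss is at least a sum of nonnegative terms, the $i$-th of which depends on the hypothesis only through bit $i$. If the two values of term $i$ always sum to at least $\Delta_i$, then the minimax risk is at least $\sum_i\Delta_i/4$.

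**Proof of Theorem 5.3.** Fix $U\in\Pi$, and split $[0,1]$ into $N=\lceil n^{1/3}\rceil$ equal intervals. On each interval, add to $u/4$ either nothing or a tent of slope $1/4$. Each resulting function is nondecreasing, so its composition with $U$ is a CATE in the model. Each tent has squared norm $1/(192N^3)$. By (4) and Assouad's lemma, $\mathcal E_n\ge cN^{-2}\ge cn^{-2/3}$.

For the second inequality, take $O$, $r$ and $\sigma$ from A.2, so that $\Gamma_n=40\sigma r^2$. Put $\sigma_0=1/(2\Lambda)$. If $\sigma\ge\sigma_0$, then (5) gives $\Gamma_n\le C\Lambda\mathcal E_n$.

Otherwise, use the same rankings with the link $\sigma_0\lambda_O$ and $m=\lfloor n\sigma^2/\sigma_0^2\rfloor$ observations. This link takes values in $[0,1/2]$, and the divergence bound of A.2 still holds. Therefore $\mathcal E_m\ge\sigma_0^2r^2/28$, and

$$\Gamma_n=40\,\frac{\sigma}{\sigma_0}\,\sigma_0r^2\le C\Lambda\sqrt{\frac{m+1}{n}}\;\mathcal E_m.$$

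The stated rates follow from Theorem 5.1 and $\mathcal E_0\le1$. ∎

**Proof of Proposition 5.4.** Let $J=\lfloor(\log_2n)/10\rfloor\ge9$ and $\delta=2^{-J-1}$. For $j=1,\dots,J$, place $8^j$ blocks of length $\ell_j=4^{-j}\delta$ in $[0,1]$, all disjoint. This is possible because their total length is less than one. Let $\Pi$ consist of the identity ranking with any subset of the blocks reflected.

Reflecting one level-$j$ block changes the ranking by squared distance $\ell_j^3/3$. For $j\ge0$, rankings that agree on the first $j$ levels are therefore within squared distance $8^{-j}\delta^3$. Those levels contain at most $2\cdot8^j$ blocks. It follows that $r^2H_O(r)\le r^2H_{[0,1]}(r)\le16\delta^3$ for all $O$ and $r$. Since $\delta^9\ge1/n$,

$$\Gamma_n+n^{-2/3}\le5\,\delta^{3/2}/\sqrt n.$$

Now take the link that starts at zero, has slope $\sigma_j=(n\ell_j^3)^{-1/2}$ on the level-$j$ blocks, and is flat elsewhere. Its total rise is $\sum_j16^j/\sqrt{n\delta}\le1/2$. By (4), reflecting one block gives divergence at most $4/9$.

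By (2), a level-$j$ block contributes at least $\frac{\sigma_j}{2}\int_{\text{block}}(\bar V-U)^2$ to the regret. Here $\bar V$ is the output ranking, clipped to the block and averaged over its lottery. Assouad's lemma thus applies with $\Delta=\sigma_j\ell_j^3/12$ for each such block, and

$$\mathcal R_{n,0}\ge c\sum_{j=1}^J8^j\sigma_j\ell_j^3=cJ\,\delta^{3/2}/\sqrt n.\qquad∎$$

## Appendix D. Proofs for the examples

On the event $|U-V|\le t$, the difference $|\lambda_O(U)-\lambda_O(V)|$ is at most $t$. It is also at most $|O\cap[U-t,U+t]|$, whose mean is at most $2t|O|$. Off this event, it is at most $|O|$. Thus

$$d_O(U,V)^2\le2t^2|O|+|O|^2\,\nu\{|U-V|>t\}. \tag{9}$$

We also use the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9): for $N\ge8$, there are at least $2^{N/8}$ binary strings of length $N$ with pairwise Hamming distance at least $N/8$.

**Proof of Proposition 7.1.** Put $p=d/\gamma$. Every score has density at most $2$. Scores within sup-distance $t$ therefore have rankings within sup-distance $4t$. The sup-norm entropy of the Hölder ball is $O(t^{-p})$, so (9) gives $H_O(r)\lesssim\rho^{-p}$, where $\rho=r/\sqrt{|O|}$. Only $\rho\le1$ matters, and hence

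$$\Gamma_n\lesssim\sup_{\rho\le1}\min\{\rho^{1-p/2}/\sqrt n,\ \rho^2\}\asymp n^{-1/2}+n^{-2/(2+p)}.$$

For the lower bound, tile the cube by subcubes of side $1/N$, with $N$ even, and pair them along $x_2$. In exactly one subcube of each pair, place a translate of a fixed smooth bump with height a small multiple of $N^{-\gamma}$.

All resulting scores have the same distribution, whose density is at least $2/3$ on $[0,1]$. Distances between their rankings are thus at least $2/3$ times the distances between the scores. The Varshamov–Gilbert bound gives $H_{[0,1]}(r)\gtrsim r^{-p}$ for small $r$, and the full window yields the matching rate. ∎

**Proof of Proposition 7.2.** The lower bounds follow from the full window.

For the upper bounds, let $\rho=\|U-V\|$. We claim that $d_O(U,V)^2/|O|\le3\rho^{4/3}$. If $|O|\ge\rho^{2/3}$, this follows from $d_O(U,V)\le\rho$. Otherwise, it follows from (9) with $t=\rho^{2/3}$ and Chebyshev's inequality.

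Consequently, $d_O(U,V)>r$ implies $\|U-V\|>\max\{r,(r^2/(3|O|))^{3/4}\}$. Therefore

$$\Gamma_n\le\sup_{\rho>0}\min\Big\{\rho\sqrt{H_{[0,1]}(\rho)/n},\ 3\rho^{4/3}\Big\},$$

which gives both upper bounds.

For $p>2$, the faster rate is attained by the class of Proposition 7.1 with $d\ge p$ and $\gamma=d/p$.

For the slower rate, let $\nu$ be uniform on $[0,1]$. For each $m\in\{1,\frac12,\frac14,\dots\}$, split each half of $[0,m]$ into $\lceil m^{-3p/2}\rceil$ equal cells. Let $\Pi_m$ consist of the identity ranking with any subset of the corresponding pairs of cells exchanged, and put $\Pi=\bigcup_m\Pi_m$.

Every member of $\Pi_m$ is within $m^{3/2}$ of the identity, and $\log|\Pi_m|\lesssim m^{-3p/2}$. For small $m$, the Varshamov–Gilbert bound gives $\exp(cm^{-3p/2})$ members that are $cm^{3/2}$-separated. Hence $H_{[0,1]}(r)\asymp r^{-p}$.

On $\Pi_m$, the window $[0,m]$ gives the same distances as the full window. Thus

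$$\Gamma_n\gtrsim\min\big\{m^{(3/2)(1-p/2)}/\sqrt n,\ m^2\big\}.$$

Taking $m\asymp n^{-2/(2+3p)}$ gives $\Gamma_n\gtrsim n^{-4/(2+3p)}$. ∎
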